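# Steady-State Line Ratings under Temperature Gradients: Transient Overheating, Sharp Bounds, and Safe Current Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Line Rating (DLR) is usually enforced through steady-state current limits. For a conductor with a single temperature, Rabecq, Lee and Sun proved that these limits remain safe while the weather changes. We ask whether this guarantee survives when heat is conducted inside the line and each limit is computed from the hottest point. It does not, and we determine by how much it fails. With radial conduction, the worst-case temperature equals the largest steady-state surface temperature plus the largest steady-state core-to-surface difference, even if these occur in different weather. This yields safe current limits that remain decoupled across dispatch intervals. For an arbitrary thermal network in which every node holds at least a fraction $1/n$ of the heat capacity, the worst-case overshoot is of exact order $\log n/\log\log n$ times the admissible temperature range. A uniform line with longitudinal conduction attains this order. The upper bounds allow radiation, solar gain and arbitrary weather sequences.

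## I. Introduction

Dynamic Line Ratings release transmission capacity by adapting current limits to the weather. In each dispatch interval, the operator computes the current whose equilibrium temperature is the admissible maximum $T^{\max}$ [2] and passes it to the Optimal Power Flow (OPF) problem. The conductor need not reach equilibrium within an interval, so this practice requires a justification.

Rabecq, Lee and Sun [1, Prop. 9] supply one in their study of transient ratings in AC OPF: a dispatch that respects every steady-state rating never overheats the line. Their model excludes radial and longitudinal temperature gradients. Single-temperature models also underlie work on thermal control [3] and overload probabilities [4]. Gradients are studied in the conductor literature, which provides temperature profiles [5] and heating curves for given wind speeds [6]. The natural way to account for them is to rate the line by its hottest point. We are not aware of any analysis of whether such ratings are safe under changing weather.

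Mathematically, a hottest-point rating bounds a torsion function, the expected lifetime of a killed random walk. For a fixed killing rate in $\mathbb R^d$, the maximum of this function and the reciprocal of the decay rate agree up to a constant depending only on $d$ [7], [8]. For moving traps, constant-factor bounds are known in terms of the worst fixed single state [9] or the worst fixed large set [10]. Our question requires a comparison with only those traps that actually occur, each weighted by its own rating.

Table I summarizes the answers. The most delicate is the general upper bound. The spectral method gives $O(\log n)$, and an entropy argument gains the remaining factor $\log\log n$ with no assumption on the geometry.

**Table I. Worst-case overshoot of $T^{\max}$ under steady-state ratings.** Here $[\delta_-,\delta_+]$ is the range of core-to-surface differences at rated current, and $\Theta$ is the admissible temperature range.

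| Reference | Conductor model | Overshoot |
|---|---|---|
| [1] | Single temperature | $0$ |
| **This work** | Radial layers | exactly $\delta_+-\delta_-$ |
| **This work** | Uniform line, $n$ segments | $\asymp\Theta\log n/\log\log n$ |
| **This work** | Any network, capacity shares $\ge1/n$ | $\asymp\Theta\log n/\log\log n$ |

Section II sets up the model. Section III treats radial conduction and derives safe limits. Section IV treats general networks, and Section V evaluates an example. Longer proofs are in the appendices.

## II. Study of the Distributed Temperature Dynamics

### A. Thermal network model

We divide the conductor into finitely many nodes, with heat capacity shares $\mu_i>0$ summing to one. Thermal conductances $c_{ij}=c_{ji}\ge0$ form a connected graph. Define
$$
(Af)_i=\frac1{\mu_i}\sum_jc_{ij}(f_j-f_i),\qquad \langle f,f'\rangle=\sum_i\mu_if_if'_i,
$$
$$
\mathcal E(f,f')=-\langle f,Af'\rangle=\sum_{\{i,j\}}c_{ij}(f_i-f_j)(f'_i-f'_j).
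$$
We write $\langle f\rangle=\langle f,1\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are weighted by $\mu$. Products and inequalities of vectors are componentwise.

**Assumption 1.** The resistance is constant, and Joule heat is distributed in proportion to heat capacity. We scale the squared current $\iota\ge0$ so that it heats every node at rate $\iota$.

**Assumption 2.** On dispatch interval $t$, the weather $W_t$ and the squared current $\iota_t$ are constant.

**Assumption 3.** The net cooling rates $g_{W,i}$ are continuously differentiable, nondecreasing and convex on $[T^{\min},\infty)$. For each $W$, at least one is strictly increasing. Moreover, $g_{W,i}(T^{\min})\le0\le g_{W,i}(T^{\max})$.

The heat balance is
$$
\frac{dT_i}{d\tau}=(AT)_i+\iota-g_{W,i}(T_i).\tag{1}
$$

**Remark 4.** The sign conditions say that the weather alone keeps the conductor within $[T^{\min},T^{\max}]$. Assumption 3 covers interior nodes, where $g=0$, and the law $g(T)=K_4T^4+K_1T-K_0'$ of [1]. With one node and that law, (1) is the model of [1].

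### B. Steady-state ratings

System (1) preserves the componentwise order and is the gradient flow of a strictly convex function. For fixed $(W,\iota)$, it has a unique equilibrium $S(W,\iota)\ge T^{\min}$, which increases with $\iota$.

**Definition 5 (Compliance).** The steady-state rating $\iota^{\max}(W)$ is the largest $\iota$ with $\max_iS_i(W,\iota)\le T^{\max}$. A trajectory is *compliant* if $T^{\min}\le T(0)\le T^{\max}$ and $\iota_t\le\iota^{\max}(W_t)$ for all $t$.

These ratings already account for the gradients at equilibrium, so any violation is purely transient.

## III. Radial Gradients and Safe Current Limits

### A. Worst-case temperature

Consider concentric layers $1,\dots,n$ from core to surface, with $n\ge2$. Only adjacent layers are connected, with conductances $c_i=c_{i,i+1}$. Only the surface is cooled, at rate $g_W$. Set
$$
M_i=\sum_{j\le i}\mu_j,\qquad D_i=\sum_{j=i}^{n-1}\frac{M_j}{c_j}.
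$$
Then $-AD=1-e_n/\mu_n$, where $e_n$ is the last coordinate vector. The equilibrium is therefore
$$
S=\sigma+\iota D,\qquad \mu_ng_W(\sigma)=\iota.\tag{2}
$$
We describe it by its surface temperature $\sigma$ and its core-to-surface difference $\delta=\iota D_1$. Compliance requires $\sigma_t+\delta_t\le T^{\max}$.

**Proposition 6.** Suppose the line is at equilibrium at its rated current. If the weather raises the rating and the current follows it, the core immediately exceeds $T^{\max}$.

*Proof.* Before the change, $T_1=T^{\max}$ and $(AT)_1=-\iota_{\rm old}$. Just after it, $dT_1/d\tau=\iota_{\rm new}-\iota_{\rm old}>0$. ∎

The added heat reaches the core at once, whereas the added cooling must diffuse inward. We now determine how far repeated changes can push this effect.

**Theorem 7 (Radial worst case).** Fix $\bar\sigma$ and $\bar\delta\ge0$, and let $\bar S=\bar\sigma+\bar\delta D/D_1$.

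1. If $T(0)\le\bar S$, and $\sigma_t\le\bar\sigma$ and $\delta_t\le\bar\delta$ for all $t$, then $T_i(\tau)\le\bar\sigma+\bar\delta$ for all $i$ and $\tau$.
2. Fix any $\sigma'\le\bar\sigma$, $\delta'\in[0,\bar\delta]$, $\eta>0$ and initial temperatures. There are two increasing affine cooling laws and currents, with equilibria $(\bar\sigma,\delta')$ and $(\sigma',\bar\delta)$, such that finitely many alternations of suitable durations give $T_1>\bar\sigma+\bar\delta-\eta$.

*Proof.* See Appendix A. ∎

Thus the worst-case temperature is $\max_t\sigma_t+\max_t\delta_t$, while ratings control only $\max_t(\sigma_t+\delta_t)$. In particular, suppose the differences at rated current range over $[\delta_-,\delta_+]$ and the line starts at one of these equilibria. Taking $\bar\sigma=T^{\max}-\delta_-$ and $\bar\delta=\delta_+$ shows that the worst-case overshoot is exactly $\delta_+-\delta_-$.

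### B. Corrected limits for multi-period OPF

Let $\mathcal R$ be a nonempty compact set of permitted equilibria $(\sigma,\delta)$. Call it *safe* if a line started at a permitted equilibrium never exceeds $T^{\max}$ while $(\sigma_t,\delta_t)\in\mathcal R$, whatever the cooling laws and interval lengths.

**Corollary 8.** The set $\mathcal R$ is safe if and only if $\max_{\mathcal R}\sigma+\max_{\mathcal R}\delta\le T^{\max}$. Hence every safe set enforces, for some constant $\bar\delta$, the limits
$$
\iota_t\le\min\Big\{\mu_ng_{W_t}(T^{\max}-\bar\delta),\ \bar\delta/D_1\Big\},\tag{3}
$$
and these limits are themselves safe.

*Proof.* The equivalence follows from the two parts of Theorem 7. By (2), inequality (3) says that $\sigma_t\le T^{\max}-\bar\delta$ and $\delta_t\le\bar\delta$. ∎

The first term in (3) is the single-temperature rating at a reduced temperature. The second is a cap that does not depend on the weather. Both can be precomputed, so (3) can replace [1, Eq. (14)] without adding variables or coupling time periods.

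## IV. Overshoot of General Conductors

We now allow any network, with cooling that may vary from node to node. Let $\Theta=T^{\max}-T^{\min}$ and define
$$
\Gamma_n=\sup\frac{T_i(\tau)-T^{\max}}{\Theta}.
$$
The supremum runs over all networks with $\min_i\mu_i\ge1/n$, all weather sequences, all compliant trajectories, and all $i,\tau$. The guarantee of [1] corresponds to $\Gamma_1=0$.

**Theorem 9 (Order of the overshoot).** There is an absolute constant $C$ such that, for $n\ge3$,
$$
(1-o(1))\frac{\log n}{\log\log n}\le\Gamma_n\le\min\Big\{1+\frac12\log n,\ C\frac{\log n}{\log\log n}\Big\}.
$$
The lower bound is achieved by a uniform line that starts at a constant ambient temperature, with dispatch intervals of equal length.

### A. Reduction to a killed random walk

Fix a compliant trajectory, a node $x$ and a time $\tau^*$. We use the reversed time $s=\tau^*-\tau$. For the weather and current in force at that time, set
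$$
k_{s,i}=g'_{W,i}(T^{\max}),\qquad L_s=-A+\operatorname{diag}(k_s),\qquad\rho_s=\iota/\Theta.
$$
Let $p_s$ solve
$$
\partial_sp_s=-L_sp_s,\qquad m(s):=\langle p_s\rangle,\tag{4}
$$
with $p_0=e_x/\mu_x$. Then $m(s)$ is the survival probability of a walk with generator $A$, started at $x$ and killed at rate $k_s$.

**Lemma 10.** For each $s$ there is a vector $u_s$ with
$$
L_su_s=\rho_s,\qquad0\le u_s\le1.\tag{5}
$$
Moreover, $T_x(\tau^*)-T^{\max}\le\Theta\int_0^{\tau^*}\rho_sm(s)\,ds$.

*Proof.* Since $k_s\ge0$ is nonzero, $L_s$ has a nonnegative inverse. The equilibrium $S$ lies in $[T^{\min},T^{\max}]$, so convexity gives $g(S)\le k_s(S-T^{\min})$. Hence $L_s(S-T^{\min})\ge\iota$, and $u_s=L_s^{-1}\rho_s$ satisfies $0\le u_s\le(S-T^{\min})/\Theta\le1$.

Convexity also gives $g(T)\ge k_s(T-T^{\max})$. So $v=(T-T^{\max})/\Theta$ satisfies $dv/d\tau\le-L_sv+\rho_s$, and
$$
\frac d{d\tau}\langle p_{\tau^*-\tau},v(\tau)\rangle\le\rho_sm(s).
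$$
Integrate and use $v(0)\le0$. ∎

### B. Upper bound

For $p\ge0$, let $H(p)=\langle p\log p\rangle$. The key estimate says that a large value of $\int\rho_s\,ds$ forces either killing or a large decrease of $H$.

**Lemma 11 (Entropy estimate).** Let $\ell\ge100$ and $\epsilon=1/(e^\ell-1)$. Suppose (5) holds on $[0,w]$, and let $p_s$ solve (4) from any $p_0>0$ with $\langle p_0\rangle=1$. If
$$
H(p_0)-H(e^{wA}p_0)\le\ell/100\quad\text{and}\quad1-m(w)\le\epsilon,
$$
then $\int_0^w\rho_s\,ds\le2300$.

*Proof.* See Appendix B. ∎

*Proof of the upper bounds in Theorem 9.* The first bound follows the spectral argument used for torsion functions [7], [8]. Let $\lambda$ be the least eigenvalue of $L_s$, with eigenvector $\varphi>0$. By (5),
$$
\rho_s\langle\varphi\rangle=\lambda\langle\varphi,u_s\rangle\le\lambda\langle\varphi\rangle.
$$
Thus $\lambda\ge\rho_s$, and $m(s)\le\|p_s\|_2\le\sqrt n\exp(-\int_0^s\rho)$. Consequently,
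$$
\int\rho m\,ds\le\int_0^\infty\min\{1,\sqrt n\,e^{-y}\}\,dy=1+\tfrac12\log n.
$$

For the second bound, put $N=\log n$ and $\ell=\frac12\log N$. The first bound lets us assume $\ell\ge100$. By continuity in $p_0$, it suffices to treat $p_0>0$ with $\langle p_0\rangle=1$. Then $p_0\le n$, so $H(p_0)\le N$.

Divide time into consecutive blocks. A block starting at $a$ ends at the first $a+w$ at which one of the following holds:

1. $H(p_a)-H(e^{wA}p_a)=m(a)\ell/100$;
2. $m(a+w)=(1-\epsilon)m(a)$;
3. $a+w=\tau^*$.

Stop at $\tau^*$ or at the first block end with $m\le1/2$. Lemma 11, applied to $p_a/m(a)$, gives $\int\rho\le2300$ on each block. Let $B_1$ and $B_2$ count the blocks of the first two types. Then $B_2\le1+1/\epsilon=\sqrt N$.

On any block, $e^{wA}p_a=p_{a+w}+y$ with $y\ge0$. The function $z\log z$ is superadditive and at least $-1/e$. Therefore
$$
H(p_{a+w})\le H(e^{wA}p_a)+1/e.
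$$
A block of the first type thus lowers $H$ by at least $\ell/200-1/e\ge\ell/800$. Any other block raises it by at most $1/e$. Since $H\ge-1/e$,
$$
B_1\ell/800\le N+(B_2+2)/e.
$$
The integral of $\rho$ up to the stopping time is therefore $O(N/\log N)$.

Normalize $p$ at that time and repeat. After $j$ such stages, $m\le2^{-j}$. Summing gives $\int\rho m\,ds=O(N/\log N)$, and Lemma 10 applies. ∎

### C. Lower bound on a uniform line

We use a calm stretch of line that shrinks toward its center. As it shrinks, longitudinal conduction to the windy parts permits a higher rating. We keep its edge just far enough away that this cooling does not reach the center in time. The edge has the square-root shape familiar from the law of the iterated logarithm and Petrovskii's test [11].

*Proof of the lower bound in Theorem 9.* Since $\Gamma_n$ is nondecreasing, we may take $n=2R+1$. Use nodes $-R,\dots,R$ with $\mu_i=c_{i,i+1}=1/n$ and unit dispatch intervals. Normalize $T^{\min}=0$ and $T^{\max}=1$.

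For an integer $1\le b\le R$, let weather $W(b)$ have $g_i(T)=T$ for $|i|\ge b$ and $g_i=0$ otherwise. The vector
$$
f_i=\tfrac12(b^2-i^2)_++b+1
$$
has $(Lf)_i$ equal to $1$, $3/2$ and $b+1$ for $|i|<b$, $|i|=b$ and $|i|>b$, respectively. Hence $S(W(b),\iota)\le\iota f$. Since $f\le(b+2)^2/2$, the squared current $\iota=2/(b+2)^2$ is compliant.

Fix $\eta\in(0,1/2)$ and set
$$
N=\log n,\quad\ell=(1+3\eta)\log N,\quad Q=\Big\lfloor\frac{R^2}{4\ell}-N\Big\rfloor,\quad b_j=\Big\lceil\sqrt{4\ell(j+N)}\Big\rceil.
$$
Starting from $T=0$, apply $W(b_Q),\dots,W(b_1)$ with these currents. The system is linear, so the duality computation of Lemma 10, applied to $T$ itself, is exact. The final temperature at the center is
$$
\int_0^Q\rho_sm(s)\,ds\ge m(Q)\sum_{j=1}^Q\frac2{(b_j+2)^2}=m(Q)(1-o(1))\frac N\ell.
$$

It remains to show that $m(Q)\to1$. Let $Y$ be the walk on $\mathbb Z$ that starts at $0$ and jumps to each neighbor at rate one. If $|Y_s|<\sqrt{4\ell(s+N)}$ for all $s\le Q$, it never meets a cooled node or an end of the line.

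Cover $[0,Q]$ by $O_\eta(N)$ ranges of the form $a\le s+N\le(1+\eta)a$ with $a\ge N$. Apply Doob's inequality to $e^{\pm\lambda Y}$ with $\lambda=\sqrt{\ell/a}=o(1)$. The probability of a violation in one range is at most
$$
2\exp\Big(-\lambda\sqrt{4\ell a}+2(1+\eta)a(\cosh\lambda-1)\Big)=2e^{-(1-\eta-o(1))\ell}.
$$
This is $o(1/N)$ because $(1-\eta)(1+3\eta)>1$. Thus $m(Q)\to1$. Subtracting $T^{\max}=1$ and letting $\eta\to0$ proves the bound. ∎

**Remark 12.** In this construction, scaling all squared currents by a constant scales all temperatures by that constant. So no derating factor independent of $n$ restores safety. The lower bound also holds with $K_1,K_4>0$ at every node. Adding a sufficiently small convective and radiative loss to the ambient air only raises the ratings and changes the trajectory arbitrarily little.

The construction is adversarial: its squared currents span a factor $n^{2-o(1)}$. It limits what can be deduced from compliance and is not a forecast for real weather. Our constant $C$ is large, so $1+\frac12\log n$ is the better upper bound at practical sizes.

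## V. Computations

Theorem 7(2) uses extreme cooling laws and freely chosen durations. We now evaluate a single moderate change of wind, with illustrative parameters.

Take two layers with $\mu_1=\mu_2=c_1=1/2$, so that $\delta=\iota$. Let $T^{\max}=100^\circ$C and $g(T)=k(T-40^\circ\mathrm C)$. At rated current, $k=2\delta/(60-\delta)$. The line starts at its rated equilibrium in calm weather, with $\delta_-=2$ K. The wind then rises and the current moves to the new rating, with difference $\delta_+$. Solving (1) with the new value of $k$ gives
$$
T_1(\tau)-T^{\max}=(\delta_+-\delta_-)\,e^{-(1+k/2)\tau}\,\frac{\sinh\omega\tau}{\omega},\qquad\omega=\sqrt{1+k^2/4}.
$$

Table II reports the peak of this expression. It also gives the cost of imposing (3) with $\bar\delta=\delta_+$, which leaves the windy rating unchanged.

**Table II. Effect of one increase in wind.**

| $\delta_+$ (K) | Peak overshoot (K) | Bound of Theorem 7 (K) | Calm-weather current given up under (3) |
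|---|---|---|---|
| 5 | 1.2 | 3 | 2.6% |
| 10 | 2.9 | 8 | 7.2% |
| 15 | 4.1 | 13 | 11.9% |

The core temperature rises and then falls under constant inputs. The monotonicity that allows temperatures to be checked only at interval endpoints [1, Prop. 7] is therefore also specific to the single-temperature model.

## VI. Conclusions

Steady-state ratings can overheat a conductor with internal gradients, even when they are computed exactly from its hottest point. For radial conduction, we found the exact worst case and showed that a reduced surface temperature together with a fixed current cap restores safety. For general networks, the worst-case overshoot has order $\Theta\log n/\log\log n$. We have not determined its leading constant. The radial result assumes uniform heating, so conductors with a core that carries no current need a separate analysis.

## Appendix A: Proof of Theorem 7

*Part 1.* Let $\bar\iota=\bar\delta/D_1$, and define
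$$
\hat T_j=\max_{l\ge j}T_l,\qquad U_i=\sum_{j\le i}\mu_j(\hat T_j-\bar S_j),\qquad U=\max_{0\le i\le n}U_i,
$$
with $U_0=0$. Since $\bar S_j$ is nonincreasing in $j$, we have $U=0$ initially. It suffices to show that $U$ stays zero, because $U_1\le0$ is the claim.

All these functions are locally Lipschitz. At almost every time they are all differentiable, and each maximum has the derivative of any function attaining it. Fix such a time with $U>0$, and let $i$ be the smallest index with $U_i=U$. Then $\hat T_i>\bar S_i\ge\bar\sigma$. If $i<n$, then also $\hat T_{i+1}\le\bar S_{i+1}$.

We claim that, for $j\le i$,
$$
\frac{d\hat T_j}{d\tau}\le(A\hat T)_j+\iota-\mathbf 1_{j=n}\,g(T_n).\tag{6}
$$
If $\hat T_j=T_j$, this follows from (1) and $T\le\hat T$. Otherwise $\hat T_j=T_l$ for some $l>j$. This node is a local maximum, so $(AT)_l\le0$. If $l=n$, then $T_n>\bar\sigma\ge\sigma_t$, so $g(T_n)\ge0$. In either case $dT_l/d\tau\le\iota$. Also $\hat T_j=\hat T_{j+1}$ and $\hat T$ is nonincreasing in its index, so $(A\hat T)_j\ge0$. This proves (6).

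Multiply (6) by $\mu_j$ and sum over $j\le i$. If $i<n$, we obtain
$$
\frac{dU}{d\tau}\le-c_i(\hat T_i-\hat T_{i+1})+\iota M_i\le-c_i(\bar S_i-\bar S_{i+1})+\bar\iota M_i=0.
$$
If $i=n$, we obtain $dU/d\tau\le\iota-\mu_ng(T_n)\le0$, by (2) and $T_n>\sigma_t$. Thus $U$ cannot become positive.

*Part 2.* For any $k>0$, the law $g(T)=\iota/\mu_n+k(T-\sigma)$ has equilibrium $(\sigma,\iota D_1)$ at squared current $\iota$. When $\sigma\le T^{\max}$, it satisfies Assumption 3 with $T^{\min}$ low enough. Under this law, $v=T-\bar S$ obeys
$$
\frac{dv}{d\tau}=Av+(\bar\iota-\iota)AD-k(v_n+\bar\sigma-\sigma)e_n.
$$
Run it for a time $k^{-1/2}$, during which $v$ stays bounded in both of the following limits.

- For the equilibrium $(\sigma',\bar\delta)$, let $k\to0$. The middle term vanishes, and the last term contributes $O(\sqrt k)$ in total. The resulting affine map tends to $v\mapsto\langle v\rangle1$.
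- For the equilibrium $(\bar\sigma,\delta')$, let $k\to\infty$. The first two terms contribute $O(k^{-1/2})$. The limiting map sets $v_n$ to zero and fixes the other coordinates.

The first limiting map makes $v$ constant. Each further cycle through the two maps multiplies this constant by $1-\mu_n$. Choose enough cycles to make it smaller than $\eta/2$ in absolute value. Then choose the two values of $k$ close enough to their limits that $|v_1|<\eta$. ∎

## Appendix B: Proof of Lemma 11

We compare the killed density at time $s$ with the unkilled density at a later time $r$. The logarithmic functional is modeled on those of Nash [12] and Moser [13]. Logarithmic-mean weights, as in Maas [14], replace the chain rule.

### A. Preliminaries

Let $\Lambda(a,b)=\int_0^1a^\xi b^{1-\xi}d\xi=(a-b)/\log(a/b)$. This function is concave and lies between $\min(a,b)$ and $(a+b)/2$. For $G>0$, set $\Lambda_{ij}=\Lambda(G_i,G_j)$ and
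$$
\|f\|_G^2=\sum_{\{i,j\}}c_{ij}\Lambda_{ij}(f_i-f_j)^2,\qquad I(G)=\mathcal E(G,\log G)=\|\log G\|_G^2.
$$
The functional $I$ is convex, and Cauchy–Schwarz gives
$$
|\mathcal E(f,G)|\le\|f\|_G\sqrt{I(G)}.\tag{7}
$$

Let $q_r=e^{rA}p_0$, so that $\frac d{dr}H(q_r)=-I(q_r)$. Put $E=H(q_0)-H(q_w)\le\ell/100$. For $a\le b$,
$$
\|q_a-q_b\|_1^2\le2\big(H(q_a)-H(q_b)\big).\tag{8}
$$
This is a known entropy-gain inequality (see [15]). To check it, take $P=e^{(b-a)A/2}$. Symmetry and Jensen's inequality give
$$
H(q_b)\le H(Pq_a)=\langle q_a,P\log Pq_a\rangle\le\langle q_a,\log q_b\rangle,
$$
and Pinsker's inequality yields (8).

Set $G_0=p_0$. For $0<r\le w$, define
$$
G_r=2\int_{1/2}^1q_{\xi r}\,d\xi,\qquad h(r)=\int_{r/2}^rI(q_\theta)\,d\theta,\qquad J(r)=\sqrt{2h(r)/r},
$$
$$
\beta(r)=\int_0^r\sqrt{\theta/r}\;h(\theta)\frac{d\theta}\theta.
$$
We have $h\le E$. Fubini's theorem gives $\int_0^wh(\theta)\,d\theta/\theta\le E$, so $\beta\le E$.

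The identities $rAG_r=2(q_r-q_{r/2})$ and $r\,\partial_rG_r=2q_r-q_{r/2}-G_r$ imply
$$
|\langle AG_r,f\rangle|\le2/r\quad\text{for }0\le f\le1,\qquad\|\partial_rG_r\|_1\le4/r.\tag{9}
$$
Also,
$$
I(G_r)\le J(r)^2,\qquad|\langle\partial_rG_r,f\rangle|\le J(r)\|f\|_{G_r}.\tag{10}
$$
The first inequality is convexity of $I$. For the second, write $\langle\partial_rG_r,f\rangle=-2\int_{1/2}^1\xi\,\mathcal E(f,q_{\xi r})\,d\xi$. Then use (7), Cauchy–Schwarz in $\xi$, and concavity of $\Lambda$.

### B. A logarithmic overlap

Define
$$
Z=\log\Big(1+\frac{p_s}{\epsilon G_r}\Big),\qquad\Psi(r,s)=\langle G_r,Z\rangle,\qquad X=\|Z\|_{G_r}.
$$
Since $\langle G_r,e^Z\rangle\le e^\ell$, Jensen's inequality gives $\Psi\le\ell$. Also $\Psi(0,0)=\ell$. Let $\kappa(s)=\langle k_s,p_s\rangle=-m'(s)$, so that $\int_0^w\kappa/\epsilon\le1$. We claim that
$$
|\partial_r\Psi|\le XJ,\qquad\partial_s\Psi\ge X^2-XJ-\kappa/\epsilon.\tag{11}
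$$

First, $\partial_r\Psi=\langle\partial_rG_r,Z+e^{-Z}-1\rangle$. The map $z\mapsto z+e^{-z}$ is 1-Lipschitz on $[0,\infty)$, so (10) gives the first inequality.

Next, write $G=G_r$ and $p_s=\epsilon G(e^Z-1)$. Then
$$
\partial_s\Psi\ge\langle e^{-Z},A(Ge^Z)\rangle+\mathcal E(e^{-Z},G)-\kappa/\epsilon.
$$
On an edge, put $z=Z_i-Z_j$ and $a=\log(G_i/G_j)$. Its contribution to the first term, divided by $c_{ij}$, is
$$
G_i(e^z-1)+G_j(e^{-z}-1)=2\sqrt{G_iG_j}\Big(\cosh\big(z+\tfrac a2\big)-\cosh\tfrac a2\Big)\ge\Lambda_{ij}(z^2+az).
$$
The inequality is the tangent bound for the convex function $y\mapsto\cosh\sqrt y$ at $y=a^2/4$. It is the quadratic bound known from the theory of current fluctuations [16]. Summing over edges gives
$$
\partial_s\Psi\ge X^2+\mathcal E(Z+e^{-Z},G)-\kappa/\epsilon,
$$
and (7) and (10) complete the proof of (11).

For $0<s\le r\le w$, follow the path $(\theta(y),y)$, where $\theta(y)=y+(r-s)y^2/s^2$ and $0\le y\le s$. Along it, $1\le\theta'\le1+2\sqrt{r\theta}/s$. By (11),
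$$
\frac{d\Psi}{dy}\ge X^2-2\theta'XJ-\kappa/\epsilon\ge-(\theta')^2J(\theta)^2-\kappa/\epsilon.
$$
Integrating, with $\theta$ as the variable in the first term, yields
$$
\Psi(r,s)\ge\ell-2E-4r\beta(r)/s-1.
$$
Set $\hat s(r)=100\,r\beta(r)/\ell$, with $\hat s(0)=0$. This function is nondecreasing, satisfies $\hat s(r)\le r$, and gives
$$
\Psi(r,\hat s(r))\ge0.93\,\ell.\tag{12}
$$
If $\hat s(r)=0$, then $r=0$ or $p_0$ is constant. In that case $G_r=p_0$, and (12) holds as well.

### C. Choice of scales

Set $r_0=0$. Let $r_j$ be the first $r\in(r_{j-1},w]$ with $\|G_r-G_{r_{j-1}}\|_1=1/5$, or $w$ if there is none. Stop at the first index $\nu$ with $r_\nu=w$.

Apply (8) to the times $\xi r_j$ and average over $\xi$. This gives $\sum_j\|G_{r_j}-G_{r_{j-1}}\|_1^2\le2E$, so $\nu\le1+50E$.

By (9), $r_j\ge e^{1/20}r_{j-1}$ for $2\le j<\nu$. Each point therefore lies in at most 15 of the intervals $[r_j/2,r_j]$ with $1\le j<\nu$. This and a geometric sum give
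$$
\sum_{j=1}^{\nu-1}h(r_j)\le15E,\qquad\sum_{j=1}^{\nu-1}\beta(r_j)\le\frac E{1-e^{-1/40}}\le41E.
$$
Including the last index,
$$
\sum_{j=1}^\nu\big(1+h(r_j)+\beta(r_j)\big)\le1+108E\le2\ell.\tag{13}
$$

Put $s_j=\hat s(r_j)$ for $j<\nu$, and $s_\nu=w$. On the window $[s_{j-1},s_j]$, we fix $r=r_j$.

We first bound the loss in $\Psi$ when $r$ moves from $r_{j-1}$ to $r_j$. The function $G\mapsto G\log(1+p/(\epsilon G))$ is increasing and concave, and it vanishes at zero, so it is subadditive. Let $\zeta=(G_{r_{j-1}}-G_{r_j})_+$ and $d=\langle\zeta\rangle\le1/10$. By Jensen's inequality, the loss is at most
$$
\Big\langle\zeta\log\Big(1+\frac{p_s}{\epsilon\zeta}\Big)\Big\rangle\le d\log\Big(1+\frac1{\epsilon d}\Big)\le d\ell+d\log\frac1d\le0.11\,\ell.
$$
Together with (12), this gives $\Psi(r_j,s_{j-1})\ge0.82\,\ell$.

The window has length at most $r_j$. On it, (11) gives $\partial_s\Psi\ge X^2/2-h(r_j)/r_j-\kappa/\epsilon$. Integrating and using $\Psi\le\ell$, we obtain
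$$
\Psi(r_j,s)\ge0.8\,\ell\quad\text{on }[s_{j-1},s_j],\qquad\int_{s_{j-1}}^{s_j}X^2\,ds\le\ell.\tag{14}
$$

### D. Testing the steady-state equation

Fix $s$ in window $j$ and omit the subscripts $s$ and $r$. Let $\chi=\min\{Z/\ell,1\}$. Then $\|\chi\|_G\le X/\ell$ and $G\chi\le p/\epsilon$. Since $(Z-\ell)_+\le e^{Z-\ell}$, (14) gives
$$
\langle G,\chi\rangle\ge(\Psi-1)/\ell\ge1/2.
$$
Pairing (5) with $G\chi$ therefore yields
$$
\rho/2\le\mathcal E(u,G\chi)+\kappa/\epsilon.
$$

Expanding edge by edge,
$$
\mathcal E(u,G\chi)=\mathcal E(u\chi,G)+\sum_{\{i,l\}}c_{il}(\chi_i-\chi_l)(u_iG_l-u_lG_i).
$$
The first term is at most $2/r$, by (9). Because $0\le u\le1$,
$$
|u_iG_l-u_lG_i|\le\min(G_i,G_l)|u_i-u_l|+|G_i-G_l|\le\Lambda_{il}\big(|u_i-u_l|+|\log(G_i/G_l)|\big).
$$
The sum is therefore at most $(X/\ell)(\|u\|_G+J)$.

By (5), $-uAu=u(\rho-ku)\le\rho$. Using $\Lambda_{il}\le(G_i+G_l)/2$ and (9),
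$$
\|u\|_G^2\le\big\langle G,\tfrac12A(u^2)-uAu\big\rangle\le1/r+\rho.
$$
Young's inequality now gives
$$
\frac X\ell\|u\|_G\le\frac\rho4+\frac1{4r}+\frac{X^2}{\ell^2},\qquad\frac X\ell J\le\frac1{2r}+\frac{h(r)X^2}{\ell^2}.
$$
Combining these estimates,
$$
\rho\le\frac{11}{r_j}+\frac{4(1+h(r_j))X^2}{\ell^2}+\frac{4\kappa}\epsilon.
$$

Finally, $s_j/r_j=100\beta(r_j)/\ell$ for $1\le j<\nu$, and $s_\nu/r_\nu=1$. Integrating over all windows and using (13) and (14),
$$
\int_0^w\rho\,ds\le11+4+\frac{1100}\ell\sum_{j=1}^\nu\big(1+h(r_j)+\beta(r_j)\big)\le2215.\qquad∎
$$
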